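\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\spn}{\operatorname{span}}

\title{A Hilbert--Schmidt criterion for trace estimation\\ from operator-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
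\maketitle

\begin{abstract}
The infHutch++ estimator of Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c is unbiased and approximates the trace of a positive trace-class operator $\A$ on a Hilbert space $\H$ to relative error $\eps$ with $\bigO(\eps^{-1})$ oracle calls. Two thirds of these calls are idealized samples from $N(0,\A)$ or $N(0,\A^2)$. We show that the same guarantee can be achieved for every such operator with a single idealized sample, all other calls being operator-vector products. No idealized sample is needed if the range of $\A$ lies in a known Hilbert space $\V$ whose embedding into $\H$ is Hilbert--Schmidt. In that case one product certifies a truncation dimension, without any a priori bound on $\A$. The condition on $\V$ is necessary. If the embedding is not Hilbert--Schmidt, then every algorithm that stops after finitely many products underestimates the trace of some positive trace-class operator with range in $\V$ by an arbitrarily large factor, with probability arbitrarily close to one. For ranges in the Sobolev space $H^s$ on the $d$-dimensional torus, products suffice exactly when $s>d/2$. We count oracle calls and treat all other operations on elements of $\H$, including infinite series, as exact.
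\end{abstract}

\section{Introduction}
\label{sec:intro}

The trace of a large symmetric positive semidefinite (SPSD) matrix can be estimated from a number of matrix-vector products that does not grow with its size. At fixed failure probability, the Girard--Hutchinson estimator \cite{girard,hutchinson} needs $\bigO(\eps^{-2})$ products for relative error $\eps$, and Hutch++ \cite{hutchpp} needs $\bigO(\eps^{-1})$. Both use standard Gaussian or similar isotropic vectors. An infinite-dimensional Hilbert space $\H$ carries no standard Gaussian vector, so these methods do not apply directly to a positive trace-class operator $\A:\H\to\H$.

Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c \cite{bgko} get around this by sampling from Gaussian measures that depend on $\A$. Their estimator infHutch++ is unbiased. By their main result \cite[Theorem 8]{bgko}, it has relative error at most $\eps$ with probability at least $1-\delta$ once its budget satisfies
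\begin{equation}\label{eq:budget}
 m\ge C\big(\sqrt{\log(2/\delta)}\,\eps^{-1}+\log(2/\delta)\big).
\end{equation}
The budget consists of $m/3$ operator-vector products and $2m/3$ samples from $N(0,\A)$ and $N(0,\A^2)$. We call such samples \emph{idealized}, because a user who can only evaluate $x\mapsto\A x$ has no direct way to draw them. The implementation in \cite{bgko} therefore truncates the random vectors to dimension $n$. This introduces a bias, and $n$ is chosen by a heuristic that, as the authors point out, certifies nothing about the omitted tail.

\paragraph{Contributions.}
We determine when the idealized samples can be removed. Let $\V$ be a Hilbert space that is densely and continuously embedded in $\H$, and let $\T(\V)$ be the class of positive trace-class operators with range in $\V$. No norm bound is imposed on this class, and $\V=\H$ is allowed.
\begin{enumerate}
\item For every positive trace-class operator, an unbiased estimator with the guarantee of infHutch++ needs only \emph{one} idealized sample and $m+1$ products, with $m$ as in \eqref{eq:budget} for a universal $C$ (Theorem~\ref{thm:main}(a)).
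\item If the embedding of $\V$ is Hilbert--Schmidt, the same holds on $\T(\V)$ with \emph{no} idealized sample and $m+2$ products (Theorem~\ref{thm:main}(b)). The key step is a rule that certifies the truncation dimension from one product (Theorem~\ref{thm:pilot}). It also transfers any dimension-free guarantee for SPSD matrices to $\T(\V)$, at the price of one product and an arbitrarily small loss in $\eps$ and $\delta$.
\item If the embedding is not Hilbert--Schmidt, no algorithm that uses only finitely many products works on $\T(\V)$, even if their number depends on the data (Theorem~\ref{thm:dichotomy}). For $\V=\H$, this shows that the one sample in the first result cannot be dropped.
\end{enumerate}
As in \cite[Theorem 8]{bgko}, the cost is the number of oracle calls, and operations on elements of $\H$ are exact. The truncation dimension is finite almost surely, but it depends on $\A$.

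\paragraph{Related work.}
ContHutch++ \cite{conthutch} uses only products, with Gaussian process inputs. It is biased, and controlling the bias requires a length scale matched to the modulus of continuity of the unknown kernel \cite[Theorem 4.1]{conthutch}. Operator-dependent sampling was used for the randomized SVD in \cite{kpu}. Lynch-Davies and Webb \cite{lw} extend that approach to general sketches outside $\H$, and bound the effect of truncation by an unknown tail of $\A$. For matrices, the rate $\eps^{-1}$ is optimal; see \cite{hutchpp,jiang,wzz} and the survey \cite{ekn}. We do not improve this rate. Our improvement concerns the access to $\A$ under which it can be attained.

Several of our tools are known. Probing with a non-isotropic vector and compensating with the inverse covariance is common in Gaussian process inference \cite{gardner}. In infinite dimensions it leads to an Ogawa-type series, whose splitting into a trace and a centered part goes back to Ramer \cite{ramer}; see also \cite{cm}. Certifying a norm from a single random probe is due to Dixon \cite{dixon}; see also \cite[Section 4.3]{hmt}. We remove the bias with a single-term randomization \cite{rg}, using the random vector of \cite[Example 2.13]{lw}. Solvability on classes without a norm bound has been studied for means and integrals \cite{bs,knr}, and Gaussian noise is used to mask a perturbation in the matrix lower bounds of \cite{jiang,wzz}. To our knowledge, the certificate and the dichotomy proved here are new.

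\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:upper} develops the certificates and the estimator. Section~\ref{sec:lower} proves the impossibility result, and Section~\ref{sec:examples} applies both results to concrete function spaces.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Trace-class operators and their ranges}

Throughout, $\H$ is a real, separable, infinite-dimensional Hilbert space, and $u\otimes u=\langle u,\cdot\rangle u$. Given an orthonormal basis $q_1,q_2,\ldots$, we write $Q_n=[q_1|\cdots|q_n]$ and $\PP_n=Q_nQ_n^*$, with $\PP_0=0$. For a trace-class operator $\A$, set
\[
 a_{ij}=\langle \A q_j,q_i\rangle,\qquad A_n=Q_n^*\A Q_n,\qquad
 \tau_n=\Tr(\A)-\Tr(A_n)=\sum_{i>n}a_{ii}.
\]
A product with the matrix $A_n$ costs one product with $\A$.

Let $\mathcal J:\V\to\H$ be a continuous embedding of a Hilbert space with dense range, and let $\K=\mathcal J\mathcal J^*$. Then $\K$ is injective, $\V=\operatorname{range}(\K^{1/2})$, and $\|\K^{1/2}u\|_\V=\|u\|$. The embedding is Hilbert--Schmidt if and only if $\K$ is trace class. In that case we always take for $q_j$ the eigenvectors of $\K$. With the eigenvalues $\kappa_j>0$, we then have
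\begin{equation}\label{eq:weights}
 \|u\|_\V^2=\sum_{j}\kappa_j^{-1}\langle u,q_j\rangle^2,\qquad \sum_j\kappa_j<\infty.
\end{equation}
Conversely, any orthonormal basis and any summable positive weights define such a space.

\subsection{Algorithms based on operator-vector products}

A \emph{product algorithm} starts from a random seed. Given the seed and the answers $y_1,\ldots,y_k\in\H$ received so far, it either stops and returns a real number $\hat T$, or chooses $x_{k+1}\in\H$ and receives $y_{k+1}=\A x_{k+1}$. Its decisions are arbitrary measurable functions of the seed and the answers. In particular, the queries and their number may be adaptive.

\subsection{Hutch++ and a small-ball estimate}

Let $A$ be an SPSD matrix, let $S$ and $G$ be independent standard Gaussian matrices with $m/3$ columns, and let $Q$ be an orthonormal basis for the range of $AS$. Hutch++ returns
\[
 \mathrm H_{++}(A)=\Tr(Q^TAQ)+\frac3m\Tr\big(G^T(I-QQ^T)A(I-QQ^T)G\big).
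\]
This takes at most $m$ products. The output is nonnegative, and conditioning on $Q$ shows that it is unbiased.

\begin{thm}[{\cite[Theorem 1]{hutchpp}; see also \cite[Theorems 2 and 8]{bgko}}]\label{thm:hutchpp}
There is a universal constant $C_0$ with the following property. If $0<\eps,\delta<1$ and $m$ is a multiple of $3$ satisfying \eqref{eq:budget} with $C=C_0$, then $|\mathrm H_{++}(A)-\Tr(A)|\le\eps\Tr(A)$ with probability at least $1-\delta$, for every SPSD matrix $A$ of any size.
\end{thm}

We also need the following standard estimate.

\begin{lemma}\label{lem:smallball}
If $w$ is a centered Gaussian element of a separable Hilbert space with $\E\|w\|^2=\sigma^2>0$, then $\P(\|w\|\le u\sigma)\le\sqrt e\,u$ for all $u>0$.
\end{lemma}
\begin{proof}
The variable $\|w\|^2/\sigma^2$ is distributed as $\sum_i\mu_i\zeta_i^2$, with independent standard Gaussians $\zeta_i$ and weights $\mu_i\ge0$ that sum to one. Markov's inequality for $\exp(-\|w\|^2/(2u^2\sigma^2))$ bounds the probability by
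$\sqrt e\prod_i(1+\mu_i u^{-2})^{-1/2}\le\sqrt e\,(1+u^{-2})^{-1/2}\le \sqrt e\,u$.
\end{proof}

\section{Operator trace estimation with certified truncation}
\label{sec:upper}

By Theorem~\ref{thm:hutchpp}, the cost of estimating $\Tr(A_n)$ is independent of $n$. The difficulty is to find an $n$ for which $\tau_n$ is small. We show that one product gives information about all the tails $\tau_n$ simultaneously.

\subsection{Tail estimates from a weighted probe}

Assume \eqref{eq:weights}. Let $\A$ be trace class; positivity is not needed for now. With independent standard Gaussians $\xi_j$, form
\begin{equation}\label{eq:probe}
 x=\sum_j\sqrt{\kappa_j}\,\xi_jq_j,\qquad y=\A x,\qquad w_i=\kappa_i^{-1/2}\langle y,q_i\rangle .
\end{equation}
The probe $x$ belongs to $\H$ almost surely, and its distribution does not depend on $\A$. We have
\[
 w_i=\sum_jM_{ij}\xi_j,\qquad M_{ij}=\kappa_i^{-1/2}a_{ij}\kappa_j^{1/2},\qquad M_{ii}=a_{ii}.
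\]
Define
\[
 \rho_n^2=\sum_{i>n}\sum_{j}M_{ij}^2,\qquad
 \hat\rho_n^2=\sum_{i>n}w_i^2=\|(I-\PP_n)y\|_\V^2,\qquad
 \hat\tau_n=\sum_{i>n}\xi_iw_i .
\]
The last two quantities depend only on $x$ and $y$. If the range of $\A$ lies in $\V$, then $\A:\H\to\V$ is bounded by the closed graph theorem, and hence
\begin{equation}\label{eq:rho0}
 \rho_0^2=\sum_j\kappa_j\|\A q_j\|_\V^2\le\|\A\|_{\H\to\V}^2\sum_j\kappa_j<\infty .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $\A$ be trace class with $\rho_0<\infty$. Then $(w_i)_{i>n}$ is a centered Gaussian element of $\ell^2$ with $\E\hat\rho_n^2=\rho_n^2$. The series $\hat\tau_n$ converges almost surely and in mean square, $\E\hat\tau_n=\tau_n$, and
\begin{equation}\label{eq:maximal}
 \E\Big[\sup_{k\ge n}|\hat\tau_k-\tau_k|^2\Big]\le22\rho_n^2\qquad\text{for all } n\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\E w_i^2=\sum_jM_{ij}^2$. For the others, write $\xi_iw_i-a_{ii}=\phi_i+\psi_i$ with
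\[
 \phi_i=M_{ii}(\xi_i^2-1)+\xi_i\sum_{j<i}M_{ij}\xi_j,\qquad
 \psi_i=\xi_i\sum_{j>i}M_{ij}\xi_j .
\]
Then $\E\phi_i^2=2M_{ii}^2+\sum_{j<i}M_{ij}^2$ and $\E\psi_i^2=\sum_{j>i}M_{ij}^2$. Below, $\|\cdot\|_2$ is the norm of $L^2(\P)$.

The $\phi_i$ are martingale differences for the filtration $\sigma(\xi_1,\ldots,\xi_i)$, with summable variances. Thus $\Phi_n=\sum_{i>n}\phi_i$ converges almost surely and in mean square. Since $\Phi_k=\Phi_n-\sum_{n<i\le k}\phi_i$, Doob's inequality gives $\|\sup_{k\ge n}|\Phi_k|\|_2\le3\|\Phi_n\|_2$.

The $\psi_i$ are centered and pairwise orthogonal, so $\Psi_n=\sum_{i>n}\psi_i$ converges in mean square. Moreover, $\Psi_n=\E[\Psi_0\mid\xi_{n+1},\xi_{n+2},\ldots]$. Hence $\Psi_n$ is a reverse martingale. It converges almost surely, with limit zero, so the partial sums $\Psi_0-\Psi_n$ also converge almost surely. Doob's inequality gives $\|\sup_{k\ge n}|\Psi_k|\|_2\le2\|\Psi_n\|_2$.

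As $\sum_i|a_{ii}|<\infty$, the series $\hat\tau_k$ converges and $\hat\tau_k-\tau_k=\Phi_k+\Psi_k$. Finally, $\frac12\|\Phi_n\|_2^2+\|\Psi_n\|_2^2\le\rho_n^2$, so the Cauchy--Schwarz inequality yields $3\|\Phi_n\|_2+2\|\Psi_n\|_2\le\sqrt{18+4}\,\rho_n$.
\end{proof}

\subsection{Certified choice of the sampling dimension}

By Lemma~\ref{lem:probe}, $\hat\tau_n$ estimates the omitted trace and $\hat\rho_n$ estimates the accuracy of that estimate. For a tolerance $\eta\in(0,1)$ and a failure probability $\beta\in(0,1)$, we set $\ell=\|y\|/\|x\|$ and choose
\begin{equation}\label{eq:ruleP}
 n_*=\min\Big\{n\ge1:\ |\hat\tau_n|\le\frac{\eta}{2}\,\ell\ \text{ and }\ \hat\rho_n\le\frac{\eta\beta^{3/2}}{50}\,\ell\Big\}.
\end{equation}

\begin{thm}\label{thm:pilot}
Assume \eqref{eq:weights}, and let $\A$ be trace class with $\rho_0<\infty$, as is the case when its range lies in $\V$. Then the dimension \eqref{eq:ruleP}, obtained from one operator-vector product, is finite almost surely, and
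\[
 \P\big(|\Tr(\A)-\Tr(A_{n_*})|\le\eta\|\A\|\big)\ge1-\beta .
\]
\end{thm}
\begin{proof}
If $\A=0$, then $n_*=1$ and the claim is trivial. Otherwise $\E\|y\|^2>0$, so $0<\ell\le\|\A\|$ almost surely by Lemma~\ref{lem:smallball}. Both $\hat\tau_n$ and $\hat\rho_n$ are tails of convergent series. Hence $n_*<\infty$ almost surely.

Put $t=\eta\sqrt\beta\,\|\A\|/14$, and let $n^\circ$ be the smallest $n\ge0$ with $\rho_n\le t$. This index is deterministic. If $n_*<n^\circ$, then monotonicity of $\hat\rho_n$ gives
\[
 \hat\rho_{n^\circ-1}\le\hat\rho_{n_*}\le\frac{\eta\beta^{3/2}}{50}\|\A\|=\frac{14\beta}{50}\,t<\frac{14\beta}{50}\,\rho_{n^\circ-1}.
\]
By Lemma~\ref{lem:smallball}, this has probability at most $14\sqrt e\,\beta/50<\beta/2$. By \eqref{eq:maximal} and Markov's inequality,
\[
 \P\Big(\sup_{k\ge n^\circ}|\hat\tau_k-\tau_k|>\frac\eta2\|\A\|\Big)\le\frac{88\,t^2}{\eta^2\|\A\|^2}=\frac{88}{196}\,\beta<\frac\beta2 .
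\]
Outside these two events, $n_*\ge n^\circ$ and $|\tau_{n_*}|\le|\hat\tau_{n_*}|+\frac\eta2\|\A\|\le\eta\|\A\|$.
\end{proof}

Without an assumption on the range, one idealized sample serves the same purpose. Take any orthonormal basis, draw $g\sim N(0,\A)$, and choose
\begin{equation}\label{eq:ruleS}
 n_*=\min\Big\{n\ge1:\ \|(I-\PP_n)g\|^2\le\frac{\eta\beta^3}{22}\|g\|^2\Big\}.
\end{equation}

\begin{prop}\label{prop:sample}
For every positive trace-class operator $\A$, the dimension \eqref{eq:ruleS} is finite, and $\tau_{n_*}\le\eta\Tr(\A)$ with probability at least $1-\beta$.
\end{prop}
\begin{proof}
Finiteness follows from $\PP_ng\to g$. Let $T=\Tr(\A)$. We may assume that $\tau_n>\eta T$ for some $n\ge1$; let $n^\circ$ be the largest such index. Failure implies $n_*\le n^\circ$. In that case, either $\|g\|^2>2T/\beta$ or
\[
 \|(I-\PP_{n^\circ})g\|^2\le\frac{\eta\beta^2}{11}T<\frac{\beta^2}{11}\tau_{n^\circ}.
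\]
The first event has probability at most $\beta/2$ by Markov's inequality. Since $\E\|(I-\PP_{n^\circ})g\|^2=\tau_{n^\circ}$, the second has probability at most $\sqrt{e/11}\,\beta<\beta/2$ by Lemma~\ref{lem:smallball}.
\end{proof}

\subsection{The certified infHutch++ algorithm}

Algorithm~\ref{alg:main} combines either rule with Hutch++. It spends one further product to remove the truncation bias. The random variables used in different steps are independent.

\begin{algorithm}
\caption{Certified infHutch++}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Positive trace-class operator $\A$; parameters $\eps,\delta\in(0,1)$; integer $m$ divisible by $3$
\State \textbf{Output:} Approximation of $\Tr(\A)$
\State Choose $n_*$ by \eqref{eq:ruleS} or by \eqref{eq:ruleP}, with $\eta=\eps\delta/8$ and $\beta=\delta/4$.
\State Compute $\mathrm H_{++}(A_{n_*})$ with budget $m$.
\State Draw an integer $k\ge1$ with probability $2^{-k}$, and compute $\hat c=2^k\langle\A q_{n_*+k},q_{n_*+k}\rangle$.
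\State \textbf{Return} $\hat T(\A)=\mathrm H_{++}(A_{n_*})+\hat c$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is a universal constant $C$ for which the following is true. Let $0<\eps,\delta<1$, and let $m$ be a multiple of $3$ satisfying \eqref{eq:budget}. Run Algorithm~\ref{alg:main} in one of two settings.
\begin{enumerate}
\item[(a)] $\A$ is any positive trace-class operator, and $n_*$ is chosen by \eqref{eq:ruleS}. This uses one sample from $N(0,\A)$ and at most $m+1$ operator-vector products.
\item[(b)] The embedding of $\V$ is Hilbert--Schmidt, $\A\in\T(\V)$, and $n_*$ is chosen by \eqref{eq:ruleP}. This uses at most $m+2$ operator-vector products and no other access to $\A$.
\end{enumerate}
In both settings the algorithm terminates almost surely, $\E[\hat T(\A)]=\Tr(\A)$, and
\[
 \P\big(|\hat T(\A)-\Tr(\A)|\le\eps\Tr(\A)\big)\ge1-\delta .
\]
\end{thm}
\begin{proof}
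Let $T=\Tr(\A)$; we may assume $T>0$. In setting (a) we use Proposition~\ref{prop:sample}. In setting (b) we use Theorem~\ref{thm:pilot} and $\|\A\|\le T$. In both cases $n_*$ is finite almost surely, and
\begin{equation}\label{eq:goodpilot}
 0\le\tau_{n_*}\le\eps\delta T/8
\end{equation}
with probability at least $1-\delta/4$.

Conditionally on $n_*$, the nonnegative variables $\mathrm H_{++}(A_{n_*})$ and $\hat c$ have means $T-\tau_{n_*}$ and $\sum_{k\ge1}a_{n_*+k,n_*+k}=\tau_{n_*}$. This proves unbiasedness.

Now fix a value of $n_*$ that satisfies \eqref{eq:goodpilot}, and take $C=3C_0$. Since $\log(4/\delta)\le2\log(2/\delta)$, Theorem~\ref{thm:hutchpp} applies with accuracy $\eps/2$ and failure probability $\delta/2$. Outside an event of conditional probability $\delta/2$, it gives
\[
 |\mathrm H_{++}(A_{n_*})-(T-\tau_{n_*})|\le\eps T/2 .
\]
By Markov's inequality, $\hat c>\eps T/2$ has conditional probability at most $\delta/4$. Otherwise both $\hat c$ and $\tau_{n_*}$ lie in $[0,\eps T/2]$, so $|\hat c-\tau_{n_*}|\le\eps T/2$. Adding the two errors and the three failure probabilities completes the proof.
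\end{proof}

\subsection{Implementation}

\paragraph{Infinite expansions.}
In setting (b), every query except the probe $x$ is a finite combination of basis vectors. Rule \eqref{eq:ruleP} needs $\|x\|$, $\|y\|$, $\|y\|_\V$, the sum $\hat\tau_0$, and the first $n_*$ coefficients of $x$ and $y$.

The one infinite expansion cannot be avoided. Consider a product algorithm that stops almost surely on $q_1\otimes q_1$ after using only finite expansions. For suitable $N$ and $R$, with probability as close to one as we wish, it queries only $\spn\{q_1,\ldots,q_N\}$ and returns at most $R$. On this event it returns the same value for $q_1\otimes q_1+\lambda\,q_{N+1}\otimes q_{N+1}$, however large $\lambda$ is. In particular, no pilot based on finite expansions, such as \cite[Algorithm 3]{bgko}, can be certified on $\T(\V)$.

\paragraph{Checking the assumption.}
If $\rho_0=\infty$, then Lemma~\ref{lem:smallball}, applied to $(w_1,\ldots,w_N)$ as $N\to\infty$, shows that $\|y\|_\V=\infty$ almost surely. Thus, for an arbitrary trace-class operator, either Theorem~\ref{thm:pilot} applies or the probe reveals that it does not.

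\paragraph{Size of $n_*$.}
Fix $\A\ne0$ and $\beta$, and suppose that $|\tau_n|+\rho_n=\bigO(n^{-p})$ for some $p>0$. Lemma~\ref{lem:probe} gives $\E[|\hat\tau_n|+\hat\rho_n]=\bigO(n^{-p})$. By Markov's inequality, the dimension \eqref{eq:ruleP} is $\bigO(\eta^{-1/p})$ in probability as $\eta\to0$.

\paragraph{Variance.}
The correction $\hat c$ can have infinite variance. In setting (b), it may be replaced by $\hat\tau_{n_*}$ computed from a second, independent probe. This has the same conditional mean and conditional variance at most $22\rho_{n_*}^2\le22\rho_0^2$. The error guarantee is unchanged: the proof of Theorem~\ref{thm:pilot} gives $\rho_{n_*}\le t$ outside its exceptional events, and Chebyshev's inequality then replaces Markov's.

\section{Necessity of the Hilbert--Schmidt condition}
\label{sec:lower}

We construct a random operator $\A_0$ whose answers contain slowly decaying Gaussian noise. We then add an operator $\B_N$ of large trace that acts only on distant coordinates. The queries of a fixed algorithm have small components there, so the noise masks the effect of $\B_N$.

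\subsection{Adaptive Gaussian measurements}

The following finite-dimensional lemma is a change-of-measure argument of standard type.

\begin{lemma}\label{lem:adaptive}
Let $\omega\sim N(0,I_D)$ and $\theta\in\{0,1\}$. Suppose that we observe
\[
 o_k=\langle a_k,\omega\rangle+\theta b_k,\qquad k=1,\ldots,p,
\]
where $a_k\in\R^D$ and $b_k\in\R$ are measurable functions of $o_1,\ldots,o_{k-1}$ that do not depend on $\theta$. Let $\P_\theta$ be the law of $(o_1,\ldots,o_p)$, and let
\[
 \varrho=\inf\{\|h\|:\ \langle a_k,h\rangle=b_k\text{ for }k=1,\ldots,p\},\qquad\inf\emptyset=\infty.
\]
Then $\P_1(S)\ge\P_0(S)-\P_0(\varrho>\alpha)-\alpha/2$ for every Borel set $S\subset\R^p$ and every $\alpha>0$.
\end{lemma}
\begin{proof}
Let $L_k=\spn\{a_1,\ldots,a_k\}$, $L_0=\{0\}$ and $h_0=0$. If the first $k$ equations have a solution of norm at most $\alpha$, let $h_k$ be their solution of minimal norm. Otherwise set $h_k=h_{k-1}$. Then $h_k$ is a function of $o_1,\ldots,o_{k-1}$, and
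\[
 h_k\in L_k,\qquad h_k-h_{k-1}\perp L_{k-1},\qquad\|h_k\|\le\alpha .
\]
Let $\bar\P$ be the law of the observations when $\theta b_k$ is replaced by $\bar b_k=\langle a_k,h_k\rangle$. On $\{\varrho\le\alpha\}$ we have $\bar b_k=b_k$ for all $k$. Running both experiments with the same $\omega$ shows that $\bar\P$ and $\P_1$ agree on subsets of this event.

Write $a_k=\sum_{j<k}\mu_ja_j+a_k^\perp$ with $a_k^\perp\perp L_{k-1}$. By induction on $k$, in each experiment the component of $\omega$ orthogonal to $L_{k-1}$ is standard Gaussian given $o_1,\ldots,o_{k-1}$. Hence $o_k$ is conditionally Gaussian with variance $\|a_k^\perp\|^2$. Its conditional mean is $\sum_{j<k}\mu_jo_j$ under $\P_0$. Under $\bar\P$ it is
\[
 \sum_{j<k}\mu_j(o_j-\bar b_j)+\bar b_k=\sum_{j<k}\mu_jo_j+\langle a_k^\perp,h_k-h_{k-1}\rangle ,
\]
where we used $\bar b_j=\langle a_j,h_k\rangle$ for $j\le k$ and $a_k^\perp\perp h_{k-1}$. The Kullback--Leibler divergence of the two conditional laws is therefore at most $\frac12\|h_k-h_{k-1}\|^2$. This includes the case $a_k^\perp=0$, in which they are the same point mass.

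The increments of $h_k$ are orthogonal, so the chain rule gives $\mathrm{KL}(\P_0\,\|\,\bar\P)\le\alpha^2/2$. By Pinsker's inequality, the total variation distance is at most $\alpha/2$. Thus
\[
 \P_1(S)\ge\bar\P(S\cap\{\varrho\le\alpha\})\ge\P_0(S\cap\{\varrho\le\alpha\})-\alpha/2 . \qedhere
\]
\end{proof}

\subsection{Hiding an operator of large trace}

In this subsection, $\V$ may be any separable Banach space continuously embedded in $\H$. Let $\N(\V)$ be the class of operators $\sum_kf_k\otimes f_k$ with $\sum_k\|f_k\|_\V^2<\infty$. These operators are positive and trace class, and their ranges lie in $\V$.

\begin{prop}\label{prop:hide}
Suppose that $e_1,e_2,\ldots\in\V$ are orthonormal in $\H$ and that $d_j>0$ satisfy $\sum_jd_j=\infty$. Suppose also that $z=\sum_jd_jg_je_j$ converges almost surely in $\V$ for independent standard Gaussians $g_j$. If a product algorithm stops almost surely on every operator in $\N(\V)$, then for every $\eta\in(0,1)$ there is a nonzero $\A\in\N(\V)$ on which its output satisfies
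\[
 \P\big(\hat T\le\eta\Tr(\A)\big)\ge1-\eta .
\]
\end{prop}
\begin{proof}
Set $\alpha=\eta/6$. Let $\H_0$ be the closed span of the $e_j$ in $\H$, and let $\Pi_I$ be the orthogonal projector onto $\spn\{e_j:j\in I\}$. Write $[r]=\{1,\ldots,r\}$. All operators applied below vanish on $\H_0^\perp$, so we may assume that all queries lie in $\H_0$. Convergence of $z$ implies that the $d_j$ are bounded.

\emph{Step 1: the operators.}
Let $g_{ji}$ for $i,j\ge1$ and $\gamma_{ij}$ for $1\le i\le j$ be independent standard Gaussians, independent of the seed. Choose $\lambda_i>0$ with $\P(\lambda_i\|z\|_\V^2>2^{-i})\le2^{-i}$, and put
\[
 z_i=\sqrt{\lambda_i}\sum_jd_jg_{ji}e_j .
\]
By the Borel--Cantelli lemma, $\sum_i\|z_i\|_\V^2<\infty$ almost surely. Thus $Z=[z_1|z_2|\cdots]:\ell^2\to\H_0$ is bounded. The vectors $z_i/\sqrt{\lambda_i}$ are independent samples from a Gaussian measure with support $\H_0$, so they are almost surely dense in $\H_0$. Hence $Z^*$ is almost surely injective on $\H_0$.

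Next let $f_{ij}=e_i+e_j$ for $i\le j$. Choose $\nu_{ij}\ge1$ with $\sum_{i\le j}\P(\gamma_{ij}<-\nu_{ij})\le\alpha$, and then $c_{ij}>0$ with $\sum_{i\le j}c_{ij}\nu_{ij}\|f_{ij}\|_\V^2<\infty$. Define
\[
 \Gamma=\sum_{i\le j}c_{ij}(\nu_{ij}+\gamma_{ij})\,f_{ij}\otimes f_{ij},\qquad\A_0=ZZ^*+\Gamma .
\]
Almost surely, $\sum_{i\le j}c_{ij}|\nu_{ij}+\gamma_{ij}|\,\|f_{ij}\|_\V^2<\infty$, because this sum has finite expectation. Let $\mathsf G$ be the event that this sum and $\sum_i\|z_i\|_\V^2$ are finite and that all coefficients of $\Gamma$ are nonnegative. Then $\P(\mathsf G)\ge1-\alpha$, and $\A_0\in\N(\V)$ on $\mathsf G$.

For each $N$, choose a finite set $I_N\subset\{N+1,N+2,\ldots\}$ such that
\[
 \B_N=\sum_{j\in I_N}d_j\,e_j\otimes e_j\qquad\text{satisfies}\qquad\Tr(\B_N)\ge N .
\]

\emph{Step 2: the run on $\A_0$.}
On input $\A_0$, the algorithm stops with probability at least $1-\alpha$. Hence there are $t\in\mathbb N$ and $R>0$ such that the event
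\[
 \mathsf S=\{\text{the algorithm stops after at most $t$ products and returns at most $R$}\}
\]
has probability at least $1-2\alpha$. We consider only the first $t$ queries, adding zero queries if the algorithm stops earlier.

Let $X=[x_1|\cdots|x_t]$ contain the queries made on input $\A_0$, and let $U_r\in\R^{r\times t}$ consist of the first $r$ rows of $Z^*X$. As $r$ grows, the subspaces $\ker(\Pi_{[r]}X)$ and $\ker U_r$ of $\R^t$ decrease. Almost surely, both sequences have intersection $\ker X$, so both eventually equal $\ker X$. Fix $r$ such that the event
\[
 \mathsf K=\{\ker(\Pi_{[r]}X)=\ker U_r=\ker X\}
\]
has probability at least $1-\alpha$, and write $U=U_r$. Note that $t,R,r,X$ and $U$ do not depend on $N$.

\emph{Step 3: reduction to finitely many Gaussians.}
Let $N\ge r$ and $E_N=\spn\{e_j:j\in[r]\cup I_N\}$. Collect in a vector $\omega$ the variables $g_{ji}$ with $i\le r$ and $j\in[r]\cup I_N$, and the variables $\gamma_{ij}$ with $i\le j\le r$. Condition on the seed and on all other Gaussians. Then
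\[
 Z=Z'+Z[\omega],\qquad\Gamma=\Gamma'+\Gamma[\omega],
\]
where $Z'$ and $\Gamma'$ are fixed, and $Z[\omega]$ and $\Gamma[\omega]$ are the terms linear in $\omega$. Only the first $r$ columns of $Z[\omega]$ can be nonzero, and we regard it as a map $\R^r\to E_N$. The $g$-coordinates of $\omega$ parametrize all such maps bijectively. The $\gamma$-coordinates parametrize all self-adjoint operators on $\spn\{e_1,\ldots,e_r\}$ bijectively, since the $f_{ij}\otimes f_{ij}$ with $i\le j\le r$ form a basis of that space.

A product of $\A_0+\theta\B_N$ with a query $x$ can be simulated by two rounds of measurements. First observe $Z[\omega]^*x\in\R^r$. This determines $v=Z^*x$; let $u\in\R^r$ contain its first $r$ entries. Then observe
\[
 Z[\omega]u+\Gamma[\omega]x+\theta\B_Nx\in E_N .
\]
Adding $Z'v+\Gamma'x$ gives the answer. Taken coordinate by coordinate, these measurements have the form required in Lemma~\ref{lem:adaptive}, and they determine whether $\mathsf S$ occurs. For $\theta=0$, the equations that define $\varrho$ are
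\begin{equation}\label{eq:system}
 Z[h]^*X=0,\qquad Z[h]U+\Gamma[h]X=\B_NX .
\end{equation}

\emph{Step 4: a small solution.}
On $\mathsf K$, let $\Theta$ be the orthogonal projector of $\R^t$ onto $(\ker X)^\perp$. Set
\[
 F=\big((\Pi_{[r]}X)^\dagger\big)^*,\qquad W=X^*\B_NX ,
\]
where $\dagger$ denotes the Moore--Penrose inverse. The columns of $F$ lie in $\spn\{e_1,\ldots,e_r\}$. Furthermore, $F^*X=X^*F=U^\dagger U=\Theta$, $X\Theta=X$, and $\Theta W=W\Theta=W$. Define $h$ by
\[
 \Gamma[h]=FWF^*,\qquad Z[h]=(\B_NX-FW)U^\dagger .
\]
Then $X^*Z[h]=(W-\Theta W)U^\dagger=0$, $Z[h]U=\B_NX-FW$, and $\Gamma[h]X=FW$. Thus $h$ solves \eqref{eq:system}.

The coordinates of $h$ indexed by $j\in I_N$ and $i\le r$ are the entries of
\[
 \big(\langle x_k,e_j\rangle\big)_{j\in I_N,\,k\le t}\;U^\dagger\operatorname{diag}(\lambda_1,\ldots,\lambda_r)^{-1/2},
\]
because the factor $d_j$ in $\B_N$ cancels the factor $d_j$ in $Z[h]$. The remaining coordinates are linear functions of $W$ that do not depend on $N$. Also, $\|W\|\le(\sup_jd_j)\|\Pi_{I_N}X\|_{\HS}^2$. Consequently, on $\mathsf K$,
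\[
 \varrho\le\|h\|\le\Lambda\big(\|\Pi_{I_N}X\|_{\HS}+\|\Pi_{I_N}X\|_{\HS}^2\big),
\]
with a finite random variable $\Lambda$ that does not depend on $N$. The columns of $X$ lie in $\H$ and $\min I_N>N$, so the right-hand side tends to zero as $N\to\infty$. We can therefore fix $N\ge\max\{r,R/\eta\}$ such that $\varrho>\alpha$ has probability at most $2\alpha$ for $\theta=0$.

\emph{Step 5: conclusion.}
Apply Lemma~\ref{lem:adaptive} and average over the conditioned variables. On input $\A_0+\B_N$, the event $\mathsf S$ has probability at least $1-2\alpha-2\alpha-\alpha/2$. Hence $\mathsf S\cap\mathsf G$ has probability greater than $1-6\alpha=1-\eta$. By Fubini's theorem, there is a realization $\A$ of $\A_0+\B_N$ on $\mathsf G$ for which $\mathsf S$ has probability at least $1-\eta$ over the seed. This operator belongs to $\N(\V)$, and $R\le\eta N\le\eta\Tr(\A)$.
\end{proof}

\subsection{The dichotomy}

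Let $\mathsf m_\V(\eps,\delta)$ be the least $m$ for which some product algorithm with at most $m$ products has relative error at most $\eps$, with probability at least $1-\delta$, on every operator in $\T(\V)$. Set $\mathsf m_\V(\eps,\delta)=\infty$ if there is no such $m$. Let $\mathsf m(\eps,\delta)$ be the corresponding number for $n\times n$ SPSD matrices, maximized over $n$. It is finite by Theorem~\ref{thm:hutchpp}.

\begin{thm}\label{thm:dichotomy}
Let $\V$ be a Hilbert space that is densely and continuously embedded in $\H$, and let $0<\eps,\delta<1$.
\begin{enumerate}
\item[(a)] If the embedding is Hilbert--Schmidt, then for all $\eps'\in(0,\eps)$ and $\delta'\in(0,\delta)$,
\[
 \mathsf m(\eps,\delta)\le\mathsf m_\V(\eps,\delta)\le\mathsf m(\eps',\delta')+1 .
\]
\item[(b)] If it is not, then $\mathsf m_\V(\eps,\delta)=\infty$. More strongly, suppose that a product algorithm stops almost surely on every operator in $\T(\V)$. Then for each $\eta\in(0,1)$ there is a nonzero $\A\in\T(\V)$ with $\P(\hat T\le\eta\Tr(\A))\ge1-\eta$.
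\end{enumerate}
\end{thm}
\begin{proof}
(a) For an SPSD matrix $A$, the operator $Q_nAQ_n^*$ belongs to $\T(\V)$, has the same trace, and can be applied with one product with $A$. This gives the first inequality.

For the second, choose $n_*$ by \eqref{eq:ruleP} with $\eta=\eps-\eps'$ and $\beta=\delta-\delta'$. Then apply to $A_{n_*}$ a matrix algorithm with parameters $\eps',\delta'$ and at most $\mathsf m(\eps',\delta')$ products. By Theorem~\ref{thm:pilot}, with probability at least $1-\delta$ the output lies between $(1-\eps')(1-\eta)\Tr(\A)\ge(1-\eps)\Tr(\A)$ and $(1+\eps')\Tr(\A)$.

(b) We first find $e_1,e_2,\ldots\in\V$, orthonormal in $\H$, such that the numbers $\mu_j=\|e_j\|_\V^{-2}$ have infinite sum. If $\K$ is compact, take its eigenvectors. The $\mu_j$ are then its eigenvalues, and $\K$ is not trace class. If $\K$ is not compact, its spectral subspace for $[c,\infty)$ is infinite-dimensional for some $c>0$. Any orthonormal sequence in that subspace has $\mu_j\ge c$.

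Let $s_j=\mu_1+\cdots+\mu_j$ and $d_j=\mu_j/s_j$. By the Abel--Dini theorem,
\[
 \sum_jd_j=\infty,\qquad\sum_jd_j^2\|e_j\|_\V^2=\sum_j\frac{\mu_j}{s_j^2}<\infty .
\]
Thus $\sum_jd_jg_je_j$ is a series of independent centered elements of the separable Hilbert space $\V$ with summable second moments. It converges almost surely in $\V$. Since $\N(\V)\subset\T(\V)$, Proposition~\ref{prop:hide} gives the stronger claim. Taking $\eta<\min\{1-\eps,1-\delta\}$ shows that $\mathsf m_\V(\eps,\delta)=\infty$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Sobolev spaces}

Let $\H=L^2(\mathbb T^d)$, with the real Fourier basis ordered by increasing frequency. Up to equivalence of norms, $H^s(\mathbb T^d)$ has the weights $j^{-2s/d}$, which are summable exactly when $s>d/2$. By Theorem~\ref{thm:dichotomy}, for $s\ge0$, trace estimation from products alone is possible on $\T(H^s)$ if and only if $s>d/2$.

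The value of $s$ need not be known. The space defined by $\kappa_j=1/(j\log^2(j+1))$ contains every $H^s$ with $s>d/2$, so one instance of Algorithm~\ref{alg:main} covers all these classes.

\subsection{Legendre bases and resolvents}

Let $\H=L^2(-1,1)$, let $q_j$ be the normalized Legendre polynomial of degree $j-1$, and take $\kappa_j=1/(1+j(j-1))$. Legendre's differential equation and Bessel's inequality give
\[
 \|u\|_\V^2\le\int_{-1}^1\big(u(s)^2+(1-s^2)u'(s)^2\big)\,ds\qquad\text{for }u\in H^1(-1,1).
\]
Hence Theorem~\ref{thm:main}(b) applies to every positive trace-class operator with range in $H^1$. The range condition holds for integral operators with $C^1$ kernels. After rescaling, and componentwise for systems, it also holds for linear combinations of resolvents of regular Schr\"odinger or Dirac operators on a bounded interval. These are the three types of operator tested in \cite[Section 4]{bgko}.

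\subsection{Continuous kernels}

Continuity of the kernel alone is not enough. Take $\H=L^2(0,1)$, $\V=C[0,1]$, $e_j(s)=\sqrt2\sin(j\pi s)$ and $d_j=1/j$. The series $\sum_jd_jg_je_j$ is the Karhunen--Lo\`eve expansion of a multiple of the Brownian bridge, and it converges uniformly almost surely \cite{itonisio}. Every operator in $\N(\V)$ has a continuous positive semidefinite kernel.

By Proposition~\ref{prop:hide}, no product algorithm that stops almost surely has a relative error guarantee for all such kernels. Some further information, such as the modulus of continuity used in \cite[Theorem 4.1]{conthutch}, is therefore necessary.

\section{Conclusion}

Unbiased trace estimation with the complexity of infHutch++ needs only one idealized sample, and on the class of all positive trace-class operators it cannot do with none. When the range is known to lie in a Hilbert space $\V$, operator-vector products alone suffice exactly when the embedding of $\V$ is Hilbert--Schmidt. In that case the operator problem costs at most one product more than the matrix problem, up to an arbitrarily small change in the tolerances.

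These results assume exact oracles, and we have not tested the method numerically. The certificate divides the coefficients of $\A x$ by $\sqrt{\kappa_i}$, so a version for inexact products would need control of their errors in the norm of $\V$. It also remains open to characterize the Banach spaces $\V$ for which products suffice.

\end{document}
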